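# Matching the Best Clique-Wise Roof Dual in Almost-Linear Time for 2-Label MRF-MAP Problems of Fixed Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate Cuts (AC) of Arora et al. [2] builds one submodular relaxation of a 2-label higher order energy and minimizes it in polynomial time. Its output is optimal for submodular potentials and weakly persistent otherwise. We give a deterministic algorithm, Roof Cycles (RC), that competes with all clique-wise submodular and bisubmodular relaxations at once. For $m$ cliques of fixed size with polynomially bounded integer potentials, RC runs in $m^{1+o(1)}$ time. Its lower bound is at least that of the best such relaxation, up to any inverse polynomial error. It finds an optimal labeling whenever some such relaxation is tight. In the same time it certifies the weak persistence of any given partial labeling that minimizes some such relaxation. The relaxation need not be known in any of these cases. To our knowledge, these guarantees previously required general linear programming.

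## 1. Introduction

Optimality certificates for 2-label higher order MRF-MAP problems come mainly from two kinds of methods. Those of the first kind commit to one half-integral relaxation and minimize it by flows. Those of the second kind solve linear programs, which gives stronger certificates at a higher cost.

The first kind goes back to roof duality for quadratic energies [9]. Ishikawa [10] and Fix et al. [8] apply it to higher order terms through auxiliary variables. Kolmogorov [12] identified bisubmodular relaxations as its natural generalization. He showed that one of them can be tight when no submodular relaxation is, and asked how they should be constructed. AC [2] extends Generic Cuts [1] and chooses a submodular relaxation heuristically while it augments flow. Once a submodular relaxation with small cliques has been chosen, it can be minimized at essentially the cost of maximum flow (Axiotis et al. [3]), which is now almost linear [5, 18].

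The choice matters, since a clique of size four need not have a tightest relaxation (Section 2). Kahl and Strandmark [11] optimize the choice for cubic and quartic energies through a sequence of linear programs. Shekhovtsov [17] showed that a persistency test based on the standard LP relaxation subsumes sums of bisubmodular relaxations. LP relaxations of this type can encode arbitrary linear programs [15], and no almost-linear algorithm is known for them.

We show that the best clique-wise relaxation can be matched in almost-linear time (Theorem 2.3). This strengthens the guarantees of AC as follows.

- The lower bound matches or exceeds that of every clique-wise relaxation, up to an inverse polynomial error.
- Exact inference extends from submodular potentials to all energies for which some clique-wise relaxation is tight.
- A single test certifies weak persistence for the minimizers of all these relaxations.

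We assume fixed clique size and polynomially bounded integer potentials. "Clique-wise" means that each potential is relaxed on its own. Relaxations that first move pairwise terms between overlapping cliques, as [11] allows, are not covered. The persistency test checks a given partial labeling and does not search for the largest one.

The algorithm combines pairwise exchanges inside cliques [1, 3, 13] with the cycle-based interior point steps of Chen et al. [5] and the data structure of [4]. We apply these steps to the dual of the standard LP. That LP is not a flow problem, so the steps may stall before its optimum. The main new ingredient is a rounding lemma which shows that they cannot stall much below the bound of any clique-wise relaxation. In spirit this follows Kolmogorov and Wainwright [14], who proved that message passing fixed points attain the LP bound for binary pairwise energies.

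Section 2 sets up the relaxations and the dual and states the theorem. Sections 3 and 4 present the gadget and the algorithm. Section 5 proves the lower bound, and Section 6 treats weak persistence and exact inference. The rounding lemma is proved in the appendix.

## 2. Primal Dual Framework

Pixels take labels in $\{-1,+1\}$, and the energy is

$$E(x)=\sum_{c\in\mathcal C}W_c(x_c).$$

There are $m$ cliques, each of size at most $k$, and every pixel lies in one of them. Unary terms count as cliques. The $W_c$ are integer tables with $|W_c|\le U$, where $U\ge1$. Put $N=2^k$. Constants in $O(\cdot)$ may depend on $k$, and arithmetic operations have unit cost.

A *partial labeling* $a$ has entries in $\{-1,0,+1\}$, with $0$ meaning unlabeled. The meet $a\sqcap a'$ keeps the entries on which $a$ and $a'$ agree and is $0$ elsewhere. The join is $a\sqcup a'=\operatorname{sign}(a+a')$. The labeling $x\leftarrow a$ is $x$ overwritten by the nonzero entries of $a$. We call $a$ an *autarky* if $E(x\leftarrow a)\le E(x)$ for all $x$. An autarky is *weakly persistent*, that is, it extends to an optimal labeling.

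A function $g$ on partial labelings is *bisubmodular* if $g(a\sqcap a')+g(a\sqcup a')\le g(a)+g(a')$ always holds. We call a bisubmodular $g$ a *roof* of $W$ if, for all labelings $x$ and partial labelings $a$,

$$g(x)\le W(x),\tag{1}$$

$$2g(a\sqcap x)-2g(a)\le W(x)-W(x\leftarrow a).\tag{2}$$

A *clique-wise roof* of $E$ is a sum $g(a)=\sum_c g_c(a_c)$ in which $g_c$ is a roof of $W_c$. Our benchmark is

$$\rho=\sup\{\min_a g(a):\ g\text{ is a clique-wise roof of }E\}\ \le\ \min E.$$

The next two lemmas are essentially in [12, Section 4]. Write $a^+$ and $a^-$ for $a$ with its zeros replaced by $+1$ and $-1$.

**Lemma 2.1.**

1. *A bisubmodular $g$ that equals $W$ on labelings is a roof of $W$.*
2. *Let $G(x,y)$ be a submodular relaxation of $W$, meaning that $G$ is submodular and $G(x,-x)=W(x)$. Then $g(a)=\frac12[G(a^-,-a^+)+G(a^+,-a^-)]$ is a roof of $W$.*
3. *If $W(x)=\min_{x'}W'(x,x')$ and $g'$ is a roof of $W'$, then $g(a)=\min_{a'}g'(a,a')$ is a roof of $W$.*
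4. *A sum of roofs is a roof of the sum, and an affine function is its own roof.*

*Proof.* For 1, add the bisubmodular inequalities for $(x,a)$ and $(x\sqcup a,a)$, and use $(x\sqcup a)\sqcap a=x\sqcap a$ and $(x\sqcup a)\sqcup a=x\leftarrow a$.

For 2, the function $\frac12[G(x,y)+G(-y,-x)]$ is a symmetric submodular relaxation. Its restriction $g$ is bisubmodular by [12, Proposition 10], so 1 applies.

For 3, partial minimization preserves bisubmodularity and (1). For (2), apply (2) for $g'$ at minimizing $a'$ and $x'$, and use $W'(x\leftarrow a,x'\leftarrow a')\ge W(x\leftarrow a)$.

Part 4 follows from the definition and 1. ∎

So $\rho$ is at least the bound of any clique-wise bisubmodular relaxation, of any clique-wise submodular relaxation (the type used by AC), and of any quadratization relaxed clique by clique.

A submodular $W$ has the *canonical roof* $\frac12[W(a^-)+W(a^+)]$. Hence $\rho=\min E$ for submodular potentials. The construction also applies when $W$ becomes submodular after swapping the labels of some pixels, as the negated indicator of a pattern does. Every table is a constant plus a nonnegative combination of negated indicators, so roofs always exist.

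**Lemma 2.2.** *If $g$ is a clique-wise roof and $g(a)<\min g+\frac12$, then $a$ is an autarky.*

*Proof.* Summing (2) gives $E(x\leftarrow a)-E(x)\le2g(a)-2g(a\sqcap x)<1$. The left side is an integer. ∎

**Example: no tightest roof.** In this example only, use labels $0,1$ and write $*$ for unlabeled. Let

$$W=(x_1+x_2-2x_1x_2)x_3x_4-(x_1+x_2)(x_3+x_4).$$

The function $W-x_3x_4$ is submodular. Adding its canonical roof to that of $x_3x_4$ gives $g({*}{*}{*}{*})=-5/2$.

A second roof has $g(11{*}{*})=-2$. Write $(1-x_1)x_2x_3x_4$ as $1-x_1$ minus indicators of patterns with $x_1=0$, treat $x_1(1-x_2)x_3x_4$ likewise, and take canonical roofs termwise.

No roof attains both values. Every roof has $g(10{*}{*})\le\frac12[W(1010)+W(1001)]=-1$. Then (2) with $x=1111$ gives $g(1{*}{*}{*})\le-5/2$, and symmetrically $g({*}1{*}{*})\le-5/2$. Bisubmodularity gives $g({*}{*}{*}{*})+g(11{*}{*})\le-5$.

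**The dual.** *Messages* are vectors $z_c\in\mathbb R^c$ with $\sum_{c\ni i}z_{c,i}=0$ for each pixel $i$. The dual objective of the standard LP is

$$L(z)=\sum_c\min_x\,[W_c(x)-z_c\cdot x]\ \le\ \min E.$$

**Theorem 2.3.** *Fix $k$, let $0<\varepsilon\le1$, and suppose that $U$ and $1/\varepsilon$ are at most $m^{O(1)}$. Each of the following can be done deterministically in $m^{1+o(1)}$ time.*

*(a) Compute messages $z$ with $\rho-\varepsilon\le L(z)\le\min E$.*

*(b) Output either an optimal labeling or "undecided". The output is an optimal labeling whenever $\rho=\min E$.*

*(c) Accept or reject a given partial labeling $v$. Every accepted $v$ is an autarky, and $v$ is accepted whenever it minimizes some clique-wise roof.*

## 3. Roof Cycles (RC) Framework

We smooth $L$ by a logarithmic barrier. Given $z$ and $t>0$, let $\varphi_c$ be the unique number for which the slacks

$$s_c(x)=W_c(x)-z_c\cdot x-\varphi_c$$

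are positive and $\mu_c(x)=t/s_c(x)$ is a probability distribution. Then $t\le\min s_c\le Nt$. Define

$$\Phi_t(z)=\sum_c\Big[\frac{\varphi_c}{t}+\sum_x\ln\frac{s_c(x)}t\Big].$$

Each bracket is concave in $\varphi_c$, and our choice of $\varphi_c$ maximizes it.

**Lemma 3.1.** *We always have $\Phi_t(z)\ge L(z)/t-Nm$. If $\Phi_t(z)\ge-mU/t-Nm$ and $Q\ge4mU/t+3N^2m^2$, then every $\mu_c(x)\ge1/Q$ and $\Phi_t(z)\le L(z)/t+Nm\ln Q$.*

*Proof.* The first claim follows from $t\le\min s_c\le Nt$. Let $D=(mU-\sum_c\varphi_c)/t$. Since $\sum_cs_c(x_c)=E(x)-\sum_c\varphi_c$, every slack is at most $tD$. Hence $\Phi_t\le mU/t-D+Nm\ln D$. Now $Nm\ln D\le Nm\sqrt D\le D/2+N^2m^2/2$, so the hypothesis gives $D\le Q$. Both remaining claims follow. ∎

A *literal* $j=(i,b)$ is the statement $x_i=b$, and $\bar j=(i,-b)$ is its negation. We also use the constants $\bot$ (false) and $\top$ (true). Within a clique, $X_j$ is the set of labelings in which $j$ is true. Its indicator $\chi_j$ is an affine function of $x$.

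The *gadget* of clique $c$ has one arbitrarily oriented edge for each pair among its literals and the two constants, except the pair $\{\bot,\top\}$. It stores a positive probability distribution $\nu_c$ that approximates $\mu_c$. Put $\pi_c(j)=\nu_c(X_j)$ for literals, and $\pi_c(\bot)=\pi_c(\top)=0$. The edge $e=(j,j')$ has *gain* and *length*

$$\gamma_e=\frac{\pi_c(j)-\pi_c(j')}t,\qquad \ell_e=\frac{\nu_c(X_j\triangle X_{j'})}t.\tag{3}$$

The flow graph is the union of the gadgets. It has one node per literal, and one ground node into which all constants are merged. Flows may have either sign. Write $\|\Delta\|=\sum_e\ell_e|\Delta_e|$.

A circulation $\Delta$ defines an affine function for each clique,

$$A_c=\sum_{e=(j,j')\text{ in }c}\Delta_e(\chi_j-\chi_{j'}).$$

To *apply* $\Delta$, subtract the linear part of $A_c$ from $z_c$. By conservation at the literal nodes, $\sum_cA_c$ is constant and equals the net flow out of the copies of $\top$. So the new vectors are again messages.

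**Lemma 3.2.** *Suppose $|\nu_c-\mu_c|\le\xi\nu_c$ pointwise for all $c$, with $\xi\le\frac12$. Applying a circulation with $\|\Delta\|\le\frac14$ raises $\Phi_t$ by at least $\gamma\cdot\Delta-\xi\|\Delta\|-4\|\Delta\|^2$.*

*Proof.* Evaluate the new brackets at $\varphi_c-A_c(0)$, which can only underestimate them. The slacks become $s_c+A_c$, so the increase is at least

$$-\frac1t\sum_cA_c(0)+\sum_{c,x}\ln\Big(1+\frac{A_c(x)}{s_c(x)}\Big).$$

We have $\sum_{c,x}|A_c(x)|/s_c(x)\le2\|\Delta\|\le\frac12$. Use $\ln(1+u)\ge u-u^2$ for $|u|\le\frac12$. In the linear term, the contribution of $\top$ cancels $-\frac1t\sum_cA_c(0)$. What remains is $\gamma\cdot\Delta$ computed with $\mu$ in place of $\nu$. This replacement changes each $\gamma_e$ by at most $\xi\ell_e$. ∎

**Lemma 3.3.** *Suppose $\nu_c$ was within a factor $1\pm\zeta$ of $\mu_c$ when it was stored, and the flow on each edge $e$ of the gadget has since changed by at most $2\zeta/\ell_e$. If $\zeta$ is below a constant depending on $k$, then $|\nu_c-\mu_c|\le O(\zeta)\nu_c$ at present.*

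*Proof.* Let $s^\circ$ be the old slacks and $s'=s^\circ+A_c$, where $A_c$ comes from the accumulated flow. By (3), $s'=(1+O(\zeta))s^\circ$. The present slacks are $s=s'+u$ for a constant $u$. At the common minimizer of $s$ and $s'$ we have $s\le Nt$ and $s'\le2Nt$. Therefore

$$O(\zeta)=\Big|\sum_x\frac t{s'(x)}-\sum_x\frac t{s(x)}\Big|=|u|\sum_x\frac t{s(x)s'(x)}\ge\frac{|u|}{2N^2t}.$$

Since $s^\circ\ge t$, it follows that $s=(1+O(\zeta))s^\circ$. ∎

## 4. Flow Graph Maintenance and Algorithm

We use the deterministic min-ratio cycle solver of Chen, Kyng, Liu, Meierhans and Probst Gutenberg, restated in our notation. It represents cycles by paths in dynamic forests and keeps the flow in dynamic trees, from which single values can be read.

**Theorem 4.1** ([4, Section 3]). *Consider a graph with $M$ edges in which $\ell_e$, $1/\ell_e$ and $|\gamma_e|$ stay at most $M^{O(1)}$. There is $\kappa=M^{-o(1)}$ such that, for parameters $\eta,\zeta\in[M^{-o(1)},1]$, a deterministic data structure maintains a circulation $f$, initially zero, under the following operations.*

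- *Read the flow of an edge, or change its length and gain.*
- *Step. Either certify that $\gamma\cdot\Delta\le\eta\|\Delta\|$ for all circulations $\Delta$, or add to $f$ a circulation with $\gamma\cdot\Delta=\kappa\eta\zeta$ and $\|\Delta\|\le\zeta$.*

*After each step it reports some edges with their flows. The flow of every other edge $e$ is within $\zeta/\ell_e$ of its value when $e$ was last reported, changed or initialized. Any $T$ operations take $(M+T)M^{o(1)}$ time in total.*

Let $C_k\ge2$ be the constant of Lemma 5.2 below, and put $\Gamma=4N+2$. Call $(z,t)$ *stationary* if there are $\beta\in(0,1]$ and distributions $\nu_c$ with

$$2\exp(-1/\beta)\le\nu_c(x)\le2\mu_c(x)\tag{4}$$

for which all circulations satisfy $\gamma\cdot\Delta\le\eta\|\Delta\|$, where $\eta=\beta/C_k$. Call a number $R\le mU$ a *target* if every stationary pair satisfies

$$L(z)\ge R-\Gamma mt.$$

The algorithm uses the parameters

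$$Q=\frac{8\Gamma m^2U}\varepsilon+3N^2m^2,\qquad\beta=\frac1{\ln4Q},\qquad\eta=\frac\beta{C_k},$$

$$\zeta=\frac{\kappa\eta}{C_k'},\qquad T=\Big\lceil\frac{2m(2\Gamma+N+N\ln Q)}{\kappa\eta\zeta}\Big\rceil,$$

where $C_k'$ is a sufficiently large constant. To *refresh* a clique, read the flows of its edges and compute $z_c$. Then find by bisection a distribution $\nu_c$ within a factor $1\pm\zeta$ of $\mu_c$, and reset the edges according to (3).

**Algorithm 1: RC**

1. Set $z=0$ and $t=U$.
2. Save $z$. Build all gadgets and initialize the solver. From now on $z$ denotes the saved messages with $f$ applied.
3. Repeat at most $T$ times:
   - Call Step. If it returns a certificate, go to line 4.
   - If a reported edge $e$ has moved by at least $\zeta/\ell_e$ since its clique was last refreshed, refresh that clique.
4. Compute $z$ explicitly. Restore the saved messages if their value of $L$ is larger.
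5. If $\Gamma mt\le\varepsilon$, return $z$. Otherwise halve $t$ and go to line 2.

**Theorem 4.2.** *Under the assumptions of Theorem 2.3, RC takes $m^{1+o(1)}$ time, and its output satisfies $L(z)\ge R-\varepsilon$ for every target $R$.*

*Proof.* Call lines 2–4 a phase. We always have $t\ge\varepsilon/(2\Gamma m)$, and by line 4 each phase starts with $L(z)\ge L(0)\ge-mU$.

Before each step, every edge has moved by at most $2\zeta/\ell_e$ since its last refresh. By Lemma 3.3, Lemma 3.2 applies with $\xi=O(\zeta)$. For large $C_k'$, each successful step therefore raises $\Phi_t$ by at least $\kappa\eta\zeta/2$. In particular Lemma 3.1 applies throughout the phase. It gives $1/(2Q)\le\nu_c\le2\mu_c$, which is (4), and it keeps lengths and gains in the range required by Theorem 4.1.

We claim that a phase starting with $L(z)\ge R-2\Gamma mt$ ends with $L(z)\ge R-\Gamma mt$. If the solver returns a certificate, then $(z,t)$ is stationary and the claim holds by definition. Otherwise all $T$ steps succeed, and Lemma 3.1 shows that $L$ has risen by at least

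$$t\,(T\kappa\eta\zeta/2-Nm-Nm\ln Q)\ge2\Gamma mt.$$

This proves the claim. Its hypothesis holds in the first phase because $R-L(0)\le2mU$, and induction gives the bound.

Each refresh uses up movement $\zeta$, measured in length, on some edge. The total movement in a phase is at most $T\zeta$, so there are at most $T$ refreshes. Each costs $O(1)$ solver operations and $O(\log m)$ other work. Finally, $M=\Theta(m)$, $T=m^{1+o(1)}$, and there are $O(\log m)$ phases. ∎

## 5. Theoretical Properties

We now show that $\rho$ is a target. The first step extracts global marginals that nearly agree with every gadget.

**Lemma 5.1.** *At a stationary pair there are numbers $p_j\in(0,1)$, one per literal, with $p_{\bar j}=1-p_j$ and the following property. Put $p_\bot=0$ and $p_\top=1$. In each clique $c$, the deviations $\delta_j=p_j-\nu_c(X_j)$ satisfy*

$$|\delta_j-\delta_{j'}|\le\eta\,\nu_c(X_j\triangle X_{j'})\tag{5}$$

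*for all literals and constants $j,j'$.*

*Proof.* By LP duality there are node potentials $y$, zero at the ground, with $|t\gamma_e-(y_j-y_{j'})|\le\eta t\ell_e$ on every edge $e=(j,j')$. Taking $p_j=y_j$ for literals gives (5).

Now replace $p_j$ by $(p_j+1-p_{\bar j})/2$. This replaces $\delta_j$ by $(\delta_j-\delta_{\bar j})/2$ and preserves (5). Comparing $j$ with $\bot$ and $\top$ in (5) shows $0<p_j<1$. ∎

The deviations are small, but slacks can be very large, so thresholding $p$ at a uniform level does not control the cost. We bias the threshold slightly towards small values. The next lemma shows that this bias pays for the deviations.

Fix one clique, with labelings $\Omega$. Let $s:\Omega\to[0,\infty)$, a distribution $\nu$, and numbers $t>0$ and $\beta\in(0,1]$ satisfy

$$\nu(x)s(x)\le t,\qquad\nu(x)\ge2\exp(-1/\beta).$$

Let $p$ be as in the conclusion of Lemma 5.1. Fix a labeling $x^0$, and call the literals false in $x^0$ *low*. We allow two cases:

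- **Case I:** $\tau_0=\frac12$, $J$ is the set of all literals, and every low literal has $p_j\le\frac12$.
- **Case II:** $\tau_0=1$, and $J$ is the set of low literals.

Let $J(x)$ be the set of literals of $J$ true in $x$. Let $J_\tau(x)$ consist of the low ones among them with $p_j\le\tau$. For an affine function $\lambda(x)=\lambda_0+\sum_i\lambda_ix_i$, put $B_{(i,b)}=2b\lambda_i$ and $B(K)=\sum_{j\in K}B_j$. Finally, let

$$\theta(u)=u\,\big(1+\beta\ln(\tau_0/u)\big).$$

**Lemma 5.2 (rounding).** *There is $C_k\ge2$, depending only on $k$, with the following property. Suppose $\eta\le\beta/C_k$, and suppose that for all $x\in\Omega$, $\tau\in(0,\tau_0)$ and nonempty $Y\subseteq\Omega$,*

$$\sigma(x):=s(x)-\lambda(x)\ge0,\tag{6}$$

$$\sigma_\tau(x):=s(x)-B(J_\tau(x))\ge0,\tag{7}$$

$$B\Big(J(x)\setminus\bigcup_{y\in Y}J(y)\Big)\le s(x)+2\sum_{y\in Y}\sigma(y).\tag{8}$$

*Then*

$$\lambda(x^0)+\sum_{j\text{ low}}B_j\,\theta(p_j)\le(2N+1)t.\tag{9}$$

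The proof is in the appendix. Note that $\theta$ increases from $0$ to $\tau_0$ on $(0,\tau_0]$. So we may draw a threshold $\tau\in(0,\tau_0)$ with $\Pr[\tau<u]=\theta(u)/\tau_0$.

We also use the *greedy property*. The affine function that agrees with a bisubmodular function on a maximal chain of partial labelings lies below that function everywhere [16]. The same holds for a submodular function and a maximal chain of sets [6].

**Theorem 5.3.** *The number $\rho$ is a target.*

*Proof.* Take a stationary pair, the numbers $p$ of Lemma 5.1, and any clique-wise roof $g$. Choose a global labeling $x^0$ whose false literals all have $p_j\le\frac12$. Draw one global threshold $\tau$ as in Case I. Let $a^\tau$ be $x^0$ with those pixels unlabeled whose low literal has $p_j>\tau$.

Fix a clique $c$. By Lemma 2.1, $\tilde g(a)=g_c(a)-z_c\cdot a-\varphi_c$ is a roof of $s=s_c$. The restrictions $a^\tau_c$ form a chain. By the greedy property, some affine $\lambda\le\tilde g$ agrees with $\tilde g$ on all of them. Then (1) gives (6). Since $s\ge0$, inequality (2) gives

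$$2\lambda(a\sqcap x)-2\lambda(a)\le s(x)+2(\tilde g-\lambda)(a).\tag{10}$$

For $a=a^\tau_c$, the left side is $B(J_\tau(x))$ and the last term vanishes. This is (7).

Next let $a$ be the meet of all labelings in $Y$. The left side of (10) is then the left side of (8). The function $\tilde g-\lambda$ is nonnegative and bisubmodular, hence subadditive under $\sqcap$. So $(\tilde g-\lambda)(a)\le\sum_{y\in Y}\sigma(y)$, and (8) follows.

The expectation of $\tilde g(a_c^\tau)=\lambda(a_c^\tau)$ is the left side of (9). By (4), Lemma 5.2 applies with $2t$ in place of $t$, so this expectation is at most $\Gamma t$. The messages cancel when we sum over cliques. Hence

$$\min g\le\mathbb E\,g(a^\tau)\le\sum_c\varphi_c+\Gamma mt\le L(z)+\Gamma mt.$$

Take the supremum over $g$. ∎

Theorems 4.2 and 5.3 prove Theorem 2.3(a).

## 6. Weak Persistence

### Proof of Theorem 2.3(b)

Run RC with $\varepsilon=1/(4Nm)$. Let $r_c$ be $W_c(x)-z_c\cdot x$ shifted to have minimum zero, and let $\mathcal M_c=\{x:r_c(x)\le\varepsilon\}$. Call a partial labeling $a$ *closed* if, for every $c$, some member of $\mathcal M_c$ extends $a_c$ and the meet of all such members is $a_c$.

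*Propagation* repeatedly replaces $a_c$ by this meet. It ends in a closed partial labeling, or it fails because some clique has no extension in $\mathcal M_c$. It never excludes a labeling that extends $a$ and lies in every $\mathcal M_c$.

Propagate from $a=0$. While an unlabeled pixel remains, try both of its labels, alternating single steps of the two propagations. Keep the first one that ends without failure and undo the other. Output "undecided" if the initial propagation fails or if both trials fail. This interleaving is due to Even, Itai and Shamir [7].

A kept run costs $O(1)$ per clique incident to each newly labeled pixel. The discarded run costs no more, up to a constant factor, and a final failure costs $O(m)$. The total time is $O(m)$.

A complete closed labeling has energy at most $L(z)+m\varepsilon<\min E+1$, so it is optimal. It remains to rule out failure when $\rho=\min E$.

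In that case $L(z)\ge\min E-\varepsilon$, so every optimal labeling lies in every $\mathcal M_c$. Thus propagation succeeds from any weakly persistent partial labeling.

Choose a clique-wise roof $g$ with $\min g\ge\min E-\varepsilon$, and let $\tilde g_c$ be the corresponding roof of $r_c$. If $a$ is closed, each $a_c$ is a meet of at most $N$ members of $\mathcal M_c$. By (1) and (2),

$$\tilde g_c(a_c)\le\varepsilon+(N-1)\varepsilon/2\le N\varepsilon.$$

Therefore

$$g(a)\le L(z)+Nm\varepsilon\le\min g+(Nm+1)\varepsilon<\min g+\tfrac12.$$

By Lemma 2.2, every closed $a$ is weakly persistent. Hence one of the two trials always succeeds. ∎

### Proof of Theorem 2.3(c)

Let $S$ be the set of pixels labeled by $v$. Extend $v$ to a labeling $x^0$, and identify each labeling with the set $X$ on which it differs from $x^0$. We take the worst case over the unlabeled pixels, as in LP-based persistency tests [17]:

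$$h_c(X)=\min\{W_c(y)-W_c(y\leftarrow v):\ y\text{ differs from }v\text{ within }S\text{ exactly on }X\cap S\}.$$

Run RC on these tables, with bound $2U$ and $\varepsilon=\frac12$. Accept if the resulting lower bound exceeds $-1$. The integer $E(x)-E(x\leftarrow v)$ is at least $\sum_ch_c(X\cap c)$, so an accepted $v$ is an autarky.

Now suppose that $v$ minimizes a clique-wise roof $g$. By Theorem 4.2, it suffices to show that $0$ is a target for the tables $h_c$.

Let $v^A$ be $v$ with the pixels of $A$ unlabeled, and put $F_c(A)=2g_c(v^A)-2g_c(v)$. Each $F_c$ is submodular, and $\sum_cF_c(A\cap c)\ge0$ for every set $A$ of pixels.

Let $y$ attain $h_c(X)$, and put $y'=y\leftarrow v^A$. Then $v^A\sqcap y=v^{A\cup X}$ and $y'\leftarrow v=y\leftarrow v$. Within $S$, the labeling $y'$ differs from $v$ exactly on $A\cap X\cap S$. So (2) gives

$$F_c(A\cup X)-F_c(A)\le W_c(y)-W_c(y')\le h_c(X)-h_c(A\cap X).\tag{11}$$

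Take a stationary pair for the tables $h_c$, with slacks $s_c$. The function $h_c-s_c$ is affine, so $\tilde F=F_c-(h_c-s_c)$ is submodular. From (11), $F_c(\emptyset)=h_c(\emptyset)=0$ and $s_c\ge0$, we obtain

$$\tilde F(X)\le s_c(X),\qquad\tilde F(A\cup X)-\tilde F(A)\le s_c(X).$$

Draw $\tau$ as in Case II, and let $A^\tau$ be the set of pixels whose low literal has $p_j>\tau$. Choose an affine $\lambda\le\tilde F$ that agrees with $\tilde F$ on the chain of sets $A^\tau\cap c$. Then (6) holds, and

$$\lambda(A\cup X)-\lambda(A)\le s_c(X)+(\tilde F-\lambda)(A).$$

Taking $A=A^\tau\cap c$ gives (7). Taking $A$ to be the union of the sets in $Y$ gives (8), because the nonnegative submodular function $\tilde F-\lambda$ is subadditive. Lemma 5.2 now gives $\mathbb E\,\tilde F(A^\tau\cap c)\le\Gamma t$. Summing over cliques,

$$0\le\mathbb E\sum_cF_c(A^\tau\cap c)\le\sum_c\varphi_c+\Gamma mt\le L(z)+\Gamma mt.\qquad∎$$

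**Remark.** When (b) answers "undecided", one can still return the weakly persistent labels of a prescribed clique-wise submodular relaxation $G$ with polynomially bounded half-integer values. Apply (b) to the submodular energy $2[G(x,y)+G(-y,-x)]$, whose cliques have size at most $2k$. For a minimizer $(x,y)$, the partial labeling $(x-y)/2$ minimizes the roof of Lemma 2.1(2) [12, Section 4], so it is an autarky. Thus weak persistence on all inputs is retained. This fallback is not new, since it also follows from [3, 5].

## 7. Conclusion

For fixed clique size and polynomially bounded integer potentials, the bound of the best clique-wise roof can be matched to inverse polynomial accuracy in almost-linear time, without constructing that roof. The same method solves every instance on which this bound is tight, and it certifies any given minimizer of a clique-wise roof. The result is asymptotic. Its constants grow rapidly with $k$, and we have not implemented the algorithm. We do not know whether the persistent labels of all clique-wise roofs can also be found in almost-linear time when no roof is tight.

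## Appendix. Proof of Lemma 5.2

Put $J^*=J\cup\{\bot,\top\}$ and $d(j,j')=\nu(X_j\triangle X_{j'})$. Throughout we have $\eta\le\frac12$, and hidden constants depend only on $k$.

**Step 1: weighted deviations.** For $j\in J$, let $u_j=\min(p_j,1-p_j)$ in Case I and $u_j=p_j$ in Case II. Inequality (5), applied also against $\bot$ and $\top$, gives

$$\exp(-1/\beta)\le u_j\le\tau_0,\qquad|\delta_j|\le2\eta u_j,\qquad|u_j-u_{j'}|\le2d(j,j').$$

So $w_j=1+\beta\ln(\tau_0/u_j)$ lies in $[1,2]$. Put $\tilde\delta_j=w_j\delta_j$ and $\tilde\delta_\bot=\tilde\delta_\top=0$. If $u_{j'}\le u_j$, then

$$|\tilde\delta_j-\tilde\delta_{j'}|\le w_j|\delta_j-\delta_{j'}|+|\delta_{j'}|\ln(u_j/u_{j'})\le6\eta\,d(j,j').\tag{12}$$

The final bound also holds when $j$ or $j'$ is a constant.

**Step 2: a slack identity.** Let $\tau_1=\tau_0\exp(-1/\beta)$, so that $\beta\int_{\tau_1}^{\tau_0}d\tau/\tau=1$. Define

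$$\mathcal S=\sum_x\nu(x)\Big[\sigma(x)+\beta\int_{\tau_1}^{\tau_0}\sigma_\tau(x)\frac{d\tau}\tau\Big].$$

All its terms are nonnegative by (6) and (7). For low $j$ we have $\theta(p_j)=w_j\nu(X_j)+\tilde\delta_j$ and $w_j-1=\beta\int_{p_j}^{\tau_0}d\tau/\tau$. Hence the left side of (9) equals

$$\sum_x\nu(x)\Big[\lambda(x)+\beta\int_{\tau_1}^{\tau_0}B(J_\tau(x))\frac{d\tau}\tau\Big]+\sum_{j\text{ low}}B_j\tilde\delta_j
=2\sum_x\nu(x)s(x)-\mathcal S+\sum_{j\text{ low}}B_j\tilde\delta_j.$$

The first term on the right is at most $2Nt$. In Case II the last sum is over $J$. In Case I it is half the sum over $J$, because both $B$ and $\tilde\delta$ change sign under negation. It therefore suffices to prove

$$\Big|\sum_{j\in J}B_j\tilde\delta_j\Big|=O(\eta/\beta)\,(\mathcal S+t).\tag{13}$$

For large $C_k$ this is at most $\mathcal S+t$, and (9) follows.

**Step 3: atoms.** List $\Omega$ as $x_1,x_2,\dots$ in nonincreasing order of $\omega_r=\nu(x_r)$. An *$r$-atom* is a maximal set of elements of $J^*$ with the same truth values on $x_1,\dots,x_r$. It is *proper* if it contains neither constant. We claim that every proper $r$-atom $K$ satisfies

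$$\omega_r\,|B(K)|=O\big((\mathcal S+t)/\beta\big).\tag{14}$$

To deduce (13), choose a representative in each atom, and write $[j]_r$ for the representative of the $r$-atom of $j$. Choose a constant whenever possible, and take $[j]_0=\bot$. At level $|\Omega|$ all atoms are singletons, so

$$\tilde\delta_j=\sum_{r=1}^{|\Omega|}\big(\tilde\delta_{[j]_r}-\tilde\delta_{[j]_{r-1}}\big).$$

The $r$-th term is constant on each $r$-atom and vanishes on the improper ones. Its two representatives agree on $x_1,\dots,x_{r-1}$, so by (12) its absolute value is at most $6\eta N\omega_r$. Summing (14) over levels and atoms gives (13).

Let $H=2k+3$. Call $r$ *separated* if $r=|\Omega|$ or $\omega_{r+1}\le\omega_r/(10HN)$. For any $r$, the first separated $r'\ge r$ has $\omega_{r'}\ge\omega_r/(10HN)^N$. Moreover, each proper $r$-atom is a union of proper $r'$-atoms. So it suffices to prove (14) for separated $r$.

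**Step 4: groups of atoms.** Fix a separated $r$, and put

$$\omega=\omega_r,\qquad\alpha=\frac\omega{4H},\qquad Z=\frac{\mathcal S+t}{\beta\omega}.$$

Call $x_1,\dots,x_r$ *heavy*. The other labelings have total weight at most $\omega/(10H)$. A heavy $x$ has $s(x)\le Z$ and $\sigma(x)\le Z$.

Sort the at most $H$ numbers in $\{p_j:j\in J^*\}\cup\{\tau_0\}$, and split them into *groups* at every gap of length at least $\alpha$. Each group has diameter less than $\omega/4$. We record two facts.

(i) Each atom lies in a single group. Indeed, two of its members satisfy $|p_j-p_{j'}|\le2d(j,j')\le\omega/(5H)<\alpha$.

(ii) If the heavy labelings in $X_{j'}$ form a proper subset of those in $X_j$, then $j'$ lies in a strictly lower group than $j$. Indeed, (5) gives

$$p_j-p_{j'}\ge(1-\eta)\nu(X_j\setminus X_{j'})-(1+\eta)\nu(X_{j'}\setminus X_j)\ge\frac\omega2-\frac\omega5>\frac\omega4.$$

In particular, a literal in a proper atom has $p_j>\omega/4$, and its group contains neither constant.

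**Step 5: induction over groups.** We prove $|B(K)|=O(Z)$ for proper atoms $K$, which is (14). We treat the groups in increasing order, up to the group containing $\tau_0$. There are $O(1)$ groups and atoms, so the constants remain functions of $k$.

*Upper bound.* Let $K$ be a proper atom in the current group. Choose a heavy $x$ in which $K$ is true. Let $Y$ be the set of heavy labelings in which $K$ is false, which is nonempty. The set on the left of (8) is the union of $K$ and other proper atoms, and the latter lie in lower groups by (ii). The right side of (8) is $O(Z)$. By induction, $B(K)\le O(Z)$.

*Lower bound below the group of $\tau_0$.* Let $q$ be the largest number in the current group, and take $j\in K$. Then $\alpha\le p_j\le q\le2p_j$. The interval $(q,q+\alpha)$ lies in $(\tau_1,\tau_0)$ and contains none of the sorted numbers.

Let $x$ be the first labeling in our list in which $j$ is true. It is heavy, and

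$$\nu(x)\ge\nu(X_j)/N\ge q/(4N).$$

The quantity $\sigma_\tau(x)$ equals $\sigma_q(x)$ throughout $(q,q+\alpha)$. Hence

$$\mathcal S\ge\beta\,\nu(x)\,\sigma_q(x)\ln(1+\alpha/q)\ge\frac{\beta\alpha}{8N}\,\sigma_q(x).$$

It follows that $B(J_q(x))=s(x)-\sigma_q(x)\ge-O(Z)$.

Since $q<\tau_0$, every literal of $J$ with $p$-value at most $q$ is low. So $J_q(x)$ is a union of proper atoms from the current and lower groups, and $K$ is one of them. Each of the others already has the upper bound $O(Z)$. Therefore $B(K)\ge-O(Z)$.

*The group of $\tau_0$ and higher groups.* In Case II the group of $\tau_0$ is the highest one. It contains $\top$, so it has no proper atom.

In Case I the groups are symmetric about $\frac12$. The negation $\bar K$ of a proper atom is a proper atom, and $B(\bar K)=-B(K)$. If $K$ lies in the group of $\frac12$, then so does $\bar K$, and the upper bound for $\bar K$ is the lower bound for $K$. If $K$ lies in a higher group, then $\bar K$ lies in a lower one and has already been treated.

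This proves (14), and with it the lemma. ∎
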